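\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern,booktabs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PG}{\mathcal{P}(G_N)}
\DeclareMathOperator{\Cin}{Cin}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Optimal constants for Fourier-based and Wasserstein metrics]
{The Optimal Constants of Equivalence between Periodic Fourier-based and Wasserstein Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Auricchio, Codegoni, Gualandi, Toscani and Veneroni proved that, on an $N\times N$ grid, the periodic Fourier-based metrics $f_{1,2}$ and $f_{2,2}$ are equivalent to the Wasserstein distances $W_1$ and $W_2$. We determine the true size of the four constants in their theorem. The best constant in $f_{1,2}\le CW_1$ is computed exactly. The best constant in $W_1\le Cf_{1,2}$, previously bounded by $2\pi N^2$, is asymptotic to an explicit multiple of $N^2/\log N$. The best constant in $f_{2,2}\le CW_2$, previously bounded by $2\sqrt2$, is asymptotic to an explicit multiple of $\sqrt{\log N}/N$. The best constant in $W_2^2\le Cf_{2,2}$ has order $N^3/(\log N)^2$. For the upper bounds on $W_1$ and $W_2$ we find the sharp order in every dimension $d\ge2$ and for every positive exponent of the Fourier weight. The proofs rest on a link with the reconstruction of an image from limited-angle data.
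\end{abstract}

\keywords{Fourier-based metrics; Wasserstein distance; optimal constants; finite Hilbert transform; image analysis}
\subjclass[2020]{60E15, 42A38, 49Q22, 44A15, 68U10}

\maketitle

\section{Introduction}

A grey scale image can be viewed as a probability measure on a grid, and Wasserstein distances are a standard way of comparing two such measures \cite{RTG}. Each evaluation requires the solution of a large transport problem. It is therefore useful to have cheaper metrics, and to know how far they can be from the Wasserstein ones.

Natural candidates are the metrics based on the Fourier transform, which originate in kinetic theory \cite{GTW}. Auricchio, Codegoni, Gualandi, Toscani and Veneroni \cite{ACGTV} adapted them to the grid $G_N=\{0,\frac1N,\dots,\frac{N-1}N\}^d$. The Fourier transform of a measure on $G_N$ has period $T=2\pi N$ in each variable, and their quadratic \emph{periodic Fourier-based metrics} are
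\begin{equation}\label{pfm}
f_{s,2}(\mu,\nu)=\bigg(\frac1{T^d}\int_{[0,T]^d}\frac{|\hat\mu(k)-\hat\nu(k)|^2}{|k|^{2s}}\,dk\bigg)^{1/2}.
\end{equation}
The main result of \cite{ACGTV} states that, for $d=2$,
\begin{equation}\label{old}
f_{1,2}\le W_1\le 2\pi N^2f_{1,2},\qquad f_{2,2}\le2\sqrt2\,W_2,\qquad W_2^2\le8\pi^2N^3f_{2,2},
\end{equation}
where the bounds involving $f_{2,2}$ concern measures with the same center of mass. A corollary is $W_1\le2\pi N^2d_1$, where $d_1$ is the supremum of $|\hat\mu(k)-\hat\nu(k)|/|k|$ over $[0,T]^2\setminus\{0\}$.

Comparisons of this kind have since been obtained on one-dimensional grids \cite{ACGZ}, on $\mathbb N$ \cite{CG}, on $\R^d$ \cite{Moh}, and, with the optimal H\"older exponent, on the circle \cite{SHJK}. There are also smoothing inequalities that bound $W_1$ by negative Sobolev norms; see for instance \cite{BL}. In dimension $d\ge2$ these works weigh all directions of frequency in the same way, which \eqref{pfm} does not. To our knowledge, the constants in \eqref{old} have not been improved, and their optimal order was not known.

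The difference is easy to see in the plane. A low frequency $(k_1,-k_2)$ with $k_1,k_2>0$ appears in $[0,T]^2$ as $(k_1,T-k_2)$, and so it receives the weight of a very high frequency. Thus $f_{s,2}$ sees two opposite quadrants of frequencies well, and the other two only faintly. This is the situation of limited-angle tomography, which is severely ill-conditioned \cite{Dav}. Logarithmic stability is typical of problems with partial Fourier data \cite{IN}. The closest result of this type that we know is due to Cholaquidis \cite{Cho}: if the projections of a measure on a ball are known up to an error $\varepsilon$ in a limited range of directions, then the worst error in $W_1$ has order $1/\log(1/\varepsilon)$. The constants in his upper and lower bounds do not match.

In this paper we use the product structure of the square and of the quadrant to solve the relevant extremal problem, including its leading coefficient. For $d=2$ and $N\to\infty$ we replace \eqref{old} by
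\begin{gather}
f_{1,2}\le a\,W_1,\qquad W_1\le\big(2\pi\kappa+o(1)\big)\frac{N^2}{\log N}\,f_{1,2},\label{new1}\\
f_{2,2}\le\sqrt{\frac{\pi+2}8}\,\frac{\sqrt{1+\log(4\pi N)}}{2\pi N}\,W_2,\qquad W_2^2\le C\frac{N^3}{(\log N)^2}\,f_{2,2}.\label{new2}
\end{gather}
Here $a\approx0.384$ is given in \eqref{defa} below, and
\begin{equation}\label{kappa}
\kappa=\frac{\pi^2}{\sqrt{12}}\bigg(\int_0^1\!\!\int_0^1\frac{x^2(1-x)^2\,y^2(1-y)^2}{x^2(1-x)^2+y^2(1-y)^2}\,dx\,dy\bigg)^{1/2}\approx0.32 .
\end{equation}
The first of the four constants is optimal for every $N\ge2$. The second and the third are asymptotically optimal, and the fourth has the optimal order. Our main result is the second inequality in \eqref{new1} together with its optimality. We also show that the best constant in $W_1\le Cd_1$ has order $N\sqrt{\log N}$.

The paper is organized as follows. Section \ref{sec:orthant} fixes the notation and studies functions on a cube whose Fourier transform is small on an orthant. Section \ref{sec:grid} transfers these results to the grid and determines the constants of equivalence, first for $W_1$, then for $W_2$, and finally for $d_1$. Section \ref{sec:num} collects the values of the constants, and Section \ref{sec:end} says what remains open.

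\section{Fourier transforms that are small on an orthant}\label{sec:orthant}

Throughout, $d\ge2$, $Q=(0,1)^d$ and $\Gamma=[0,\infty)^d$. We write $\hat g(k)=\int e^{-ik\cdot x}g(x)\,dx$, and likewise for measures. The norm of $L^2$ is $\|\cdot\|$, and functions in $L^2(Q)$ are extended by zero. For $A\subset\R^d$, $P_A$ is the orthogonal projection defined by $\widehat{P_Ag}=1_A\hat g$. The letters $c,C$ denote positive constants. They may depend on $d$, on $s$ and on fixed auxiliary functions, but not on the measures or on the large parameters $N$ and $\Lambda$.

For $q\in\{1,2\}$, $W_q(\mu,\nu)^q$ is the minimum of $\int|x-y|^q\,d\gamma$ over the transport plans $\gamma$ between $\mu$ and $\nu$. We use two standard facts \cite{Vil}. First, $W_1(\mu,\nu)$ is the supremum of $\int\phi\,d(\mu-\nu)$ over $1$-Lipschitz functions $\phi$. Second, an optimal plan for $W_2$ is supported in the subdifferential of a convex function.

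We begin with a change of variables.

\begin{definition}[Logistic coordinates]
For $\tau\in\R$ let
\[
X(\tau)=\frac1{1+e^{-\tau}},\qquad b(\tau)=X'(\tau)=X(\tau)(1-X(\tau))=\frac1{4\cosh^2(\tau/2)}.
\]
For $t\in\R^d$ let $X(t)=(X(t_1),\dots,X(t_d))$ and
\[
w(t)=\prod_{j=1}^d\frac1{2\cosh(t_j/2)},\qquad\beta(t)=\big(b(t_1)^{-2}+b(t_2)^{-2}\big)^{-1/2}.
\]
We define $U:L^2(Q)\to L^2(\R^d)$ by $Ug(t)=w(t)\,g(X(t))$.
\end{definition}

The Jacobian of $X$ is $w^2$. Hence $U$ is unitary, $\|w\|=1$, and \eqref{kappa} reads
\begin{equation}\label{kappa2}
\frac\kappa\pi=\frac\pi{\sqrt{12}}\,\|w\beta\|.
\end{equation}
All derivatives of $X$ are bounded, and $|\partial^\alpha w|\le C_\alpha w$. For $\Lambda>0$ we set
\[
\Omega_\Lambda=\Big\{\lambda\in\R^d:\ \sum_j\lambda_j^+\ge\Lambda,\ \ \sum_j\lambda_j^-\ge\Lambda\Big\},\qquad\lambda_j^\pm=\max(\pm\lambda_j,0).
\]
The next identity is the tensor product form of the diagonalization of the finite Hilbert transform, due to Koppelman and Pincus \cite{KP}.

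\begin{lemma}\label{lem:diag}
For every $g\in L^2(Q)$,
\begin{equation}\label{diag}
\|P_\Gamma g\|^2=\frac1{(2\pi)^d}\int_{\R^d}m(\lambda)\,|\widehat{Ug}(\lambda)|^2\,d\lambda,\qquad m(\lambda)=\prod_{j=1}^d\frac1{1+e^{-2\pi\lambda_j}}.
\end{equation}
If $g$ is real, then
\begin{equation}\label{gap}
\|(I-P_{\Omega_\Lambda})Ug\|\le2^{(d+1)/2}e^{\pi\Lambda}\|P_\Gamma g\|.
\end{equation}
\end{lemma}

\begin{proof}
In one variable $P_{[0,\infty)}=\frac12(I+iH)$, where $H$ is the Hilbert transform, with kernel $1/(\pi(x-y))$. Since
\[
X(\tau)-X(\tau')=2\sqrt{b(\tau)b(\tau')}\,\sinh\frac{\tau-\tau'}2,
\]
for $g\in C_c^\infty(0,1)$ we have
\[
U\big(Hg|_{(0,1)}\big)(\tau)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_\R\frac{Ug(\tau')}{\sinh((\tau-\tau')/2)}\,d\tau'.
\]
This convolution has multiplier $-i\tanh\pi\lambda$, because $\int_0^\infty\frac{\sin\lambda\tau}{\sinh(\tau/2)}\,d\tau=\pi\tanh\pi\lambda$. So $U$ transforms the compression of $P_{[0,\infty)}$ to $L^2(0,1)$ into the multiplier $\frac12(1+\tanh\pi\lambda)=(1+e^{-2\pi\lambda})^{-1}$. Taking tensor products and using $\|P_\Gamma g\|^2=\langle P_\Gamma g,g\rangle$ gives \eqref{diag}.

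If $g$ is real, then $|\widehat{Ug}|$ is even, and we may replace $m(\lambda)$ by $\frac12(m(\lambda)+m(-\lambda))$. Since $m(\lambda)\ge2^{-d}\exp(-2\pi\sum_j\lambda_j^-)$, this average is at least $2^{-d-1}e^{-2\pi\Lambda}$ outside $\Omega_\Lambda$.
\end{proof}

In view of \eqref{gap} and of the dual formula for $W_1$, we need to know how large $P_{\Omega_\Lambda}U\phi$ can be when $\phi$ is Lipschitz. The following inequality of Bohr--Favard type supplies the constant. Integrating an autocorrelation against $\sin r$ on $[0,\pi]$ is a device of Chernykh \cite{Che}; we combine it with a subadditivity property.

\begin{lemma}\label{lem:cell}
Let $u,B\in L^2(\R^d)$ be real, $v\in\R^d$ and $\Lambda>0$. Suppose that, for each $r\in[0,\pi/\Lambda]$, we have $|u(t+rv)|\le B(t)$ for almost every $t$. Then
\[
\frac1{(2\pi)^d}\int_{|\lambda\cdot v|\ge\Lambda}\frac{|\hat u(\lambda)|^2}{(\lambda\cdot v)^2}\,d\lambda\le\frac{\pi^2}{12\Lambda^2}\,\|B\|^2 .
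\]
\end{lemma}

\begin{proof}
Replacing $v$ by $v/\Lambda$, we may assume $\Lambda=1$. Let $\Sigma$ be the image of the measure $(2\pi)^{-d}|\hat u|^2d\lambda$ under $\lambda\mapsto\lambda\cdot v$, and put
\[
R(r)=\int u(t)u(t+rv)\,dt=\int\cos(r\xi)\,d\Sigma(\xi),\qquad\omega(r)=\pi-r-\frac{\pi^2}6\sin r.
\]
Direct integration gives
\[
\Phi(\xi):=\frac12\int_0^\pi\omega(r)\cos(r\xi)\,dr=\frac{\sin^2(\pi\xi/2)}{\xi^2}+\frac{\pi^2}6\,\frac{\cos^2(\pi\xi/2)}{\xi^2-1},\qquad\Phi(0)=\frac{\pi^2}{12}.
\]
Clearly $\Phi(\xi)\ge\xi^{-2}$ for $|\xi|\ge1$. For $|\xi|<1$ we use the elementary inequalities $\sin^2\theta\ge\theta^2\cos\theta$ (for $|\theta|\le\pi/2$) and $\cos(\pi\xi/2)\le1-\xi^2$. They give
\[
\frac{\sin^2(\pi\xi/2)}{\xi^2}\ge\frac{\pi^2}4\cos\frac{\pi\xi}2\ge\frac{\pi^2}4\,\frac{\cos^2(\pi\xi/2)}{1-\xi^2},
\]
so $\Phi(\xi)\ge0$. With $D(r)=\|B\|^2-R(r)$ we obtain
\[
\int_{|\xi|\ge1}\frac{d\Sigma(\xi)}{\xi^2}\le\int\Phi\,d\Sigma=\frac{\pi^2}{12}\|B\|^2-\frac12\int_0^\pi\omega(r)D(r)\,dr.
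\]
It remains to show that the last integral is nonnegative.

For $y_0,y_1,y_2\in[-1,1]$ we have $y_0y_1+y_1y_2-y_0y_2\le1$, as one checks at the vertices of the cube. Let $r,r'\ge0$ with $r+r'\le\pi$. We apply this inequality, after scaling by $B(t)$, to $u(t)$, $u(t+rv)$ and $u(t+(r+r')v)$. Integration in $t$ gives $R(r)+R(r')-R(r+r')\le\|B\|^2$, that is,
\[
D(r+r')\le D(r)+D(r').
\]
Let $Y(r)=\int_0^rD$. Integrating $D(r)\le D(r')+D(r-r')$ over $r'\in[0,r]$ gives $rY'(r)\le2Y(r)$. Hence $Y(r)/r^2$ is nonincreasing on $(0,\pi]$.

The function $-\omega'(r)=1+\frac{\pi^2}6\cos r$ changes sign once in $(0,\pi)$, from positive to negative, at a point $r_0$. Moreover $\int_0^\pi r^2\omega'(r)\,dr=0$ and $\omega(\pi)=0$. An integration by parts therefore yields
\[
\int_0^\pi\omega D\,dr=\int_0^\pi\big(-\omega'(r)\big)\,r^2\Big(\frac{Y(r)}{r^2}-\frac{Y(r_0)}{r_0^2}\Big)\,dr\ge0.\qedhere
\]
\end{proof}

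\begin{proposition}\label{prop:high}
(a) For $q\in\{1,2\}$ we have $\|P_{\Omega_\Lambda}U\phi\|\le C\Lambda^{-q}\|\phi\|_{W^{q,\infty}(Q)}$.

(b) Let $d=2$. As $\Lambda\to\infty$, uniformly over the real $1$-Lipschitz functions $\phi$ on $Q$ with $|\phi|\le1$,
\[
\|P_{\Omega_\Lambda}U\phi\|\le\frac{\kappa+o(1)}{\pi\Lambda}.
\]
\end{proposition}

\begin{proof}
(a) The bounds on the derivatives of $X$ and $w$ give $\|U\phi\|_{H^q}\le C\|\phi\|_{W^{q,\infty}}$, and $|\lambda|\ge2\Lambda/\sqrt d$ on $\Omega_\Lambda$.

(b) We apply Lemma \ref{lem:cell} locally, in a direction that depends on the point. For $y,t\in\R^2$ let
\[
v(y)=\frac{\big(b(y_2)^2,\,-b(y_1)^2\big)}{b(y_1)^2+b(y_2)^2},\qquad\ell(t,y)=\big(v_1(y)^2b(t_1)^2+v_2(y)^2b(t_2)^2\big)^{1/2}.
\]
In the plane, $\Omega_\Lambda$ is the union of $\{\lambda_1\ge\Lambda,\ \lambda_2\le-\Lambda\}$ and its opposite. Since $v_1>0>v_2$ and $|v_1|+|v_2|=1$,
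\begin{equation}\label{dir}
|\lambda\cdot v(y)|\ge\Lambda\qquad\text{for all }\lambda\in\Omega_\Lambda .
\end{equation}
The function $\ell(\cdot,y)$ is $1$-Lipschitz. By the Cauchy--Schwarz inequality $\ell(t,y)\ge\beta(t)$, with equality for $y=t$. So $\beta=\min_y\ell(\cdot,y)$ is $1$-Lipschitz too. For $\psi=\phi\circ X$ we conclude that, for almost every $t$,
\begin{equation}\label{lip}
|\partial_{v(y)}\psi(t)|\le\ell(t,y)\le\beta(y)+|t-y|\le\beta(t)+2|t-y|.
\end{equation}

Fix $\varepsilon>0$. Choose a real Schwartz function $\chi$ with $\|\chi\|=1$ and $\int|z|^2\chi(z)^2dz\le\varepsilon^2$, such that $\hat\chi$ is supported in some ball $\{|\lambda|\le\Lambda_0\}$. Such a function is obtained by dilation. Put $\chi_y=\chi(\cdot-y)$ and $\Lambda'=\Lambda-\Lambda_0$, and let $P^y$ be the projection on the frequencies $\{|\lambda\cdot v(y)|\ge\Lambda'\}$.

If $G=P_{\Omega_\Lambda}G$, then $\chi_yG=P^y(\chi_yG)$ by \eqref{dir}. Since $\int\chi_y(t)^2dy=1$, we have
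\[
\langle U\phi,G\rangle=\int\big\langle P^y(\chi_yw\psi),\chi_yG\big\rangle\,dy,\qquad\int\|\chi_yG\|^2dy=\|G\|^2 .
\]
Consequently
\begin{equation}\label{loc}
\|P_{\Omega_\Lambda}U\phi\|\le\Big(\int\|P^y(\chi_yw\psi)\|^2dy\Big)^{1/2}.
\end{equation}
Fix $y$ and write $v=v(y)$. Then $\partial_v(\chi_yw\psi)=u_y+e_y$, where $u_y=\chi_yw\,\partial_v\psi$ and $e_y=\psi\,\partial_v(\chi_yw)$. By \eqref{lip}, Lemma \ref{lem:cell} applies to $u_y$, with $\Lambda'$ in place of $\Lambda$ and with
\[
B_y(t)=\sup_{|z-t|\le\pi/\Lambda'}|\chi(z-y)|\,w(z)\,\big(\beta(z)+2|z-y|\big).
\]
The Fourier transform of $\chi_yw\psi$ is $(\hat u_y+\hat e_y)/(i\lambda\cdot v)$, so
\[
\|P^y(\chi_yw\psi)\|\le\frac{\pi}{\sqrt{12}\,\Lambda'}\|B_y\|+\frac1{\Lambda'^2}\|\partial_ve_y\|.
\]
We have $|\partial_ve_y|\le Cw\sum_{|\alpha|\le2}|\partial^\alpha\chi_y|$. Thus $\int\|\partial_ve_y\|^2dy$ is bounded by a constant that depends only on $\chi$. Also, $B_y$ does not depend on $\phi$, and $B_y(t)\le Cw(t)(1+|t-y|)^{-2}$ when $\Lambda'\ge\pi$. By dominated convergence,
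\begin{align*}
\lim_{\Lambda\to\infty}\int\|B_y\|^2dy&=\iint\chi(t-y)^2w(t)^2\big(\beta(t)+2|t-y|\big)^2dt\,dy\\
&\le\big(\|w\beta\|+2\varepsilon\big)^2.
\end{align*}
Inserting these bounds in \eqref{loc}, we find
\[
\limsup_{\Lambda\to\infty}\ \Lambda\sup_\phi\|P_{\Omega_\Lambda}U\phi\|\le\frac\pi{\sqrt{12}}\big(\|w\beta\|+2\varepsilon\big).
\]
Since $\varepsilon$ is arbitrary, the claim follows from \eqref{kappa2}.
\end{proof}

We now construct functions for which these estimates are almost equalities. They are patterns of stripes along the curves $t_1-t_2=\text{const}$.

\begin{proposition}\label{prop:stripes}
Let $d\ge2$ and $0<\kappa'<\kappa$. For all large $\Lambda$ there are a real function $g\in C^\infty(\R^d)$ and a real $1$-Lipschitz function $\phi$, both supported in $\overline Q$, such that:
\begin{itemize}
\item[(i)] $\|g\|\to1$ as $\Lambda\to\infty$, and $\|\partial^\alpha g\|_\infty\le C_\alpha\Lambda^{|\alpha|}$ for all $\alpha$;
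\item[(ii)] $\|P_\Gamma g\|\le Ce^{-\pi\Lambda}$, and $|\partial^\alpha\hat g(k)|\le C_\alpha e^{-\pi\Lambda}$ for $|k|\le1$ and all $\alpha$;
\item[(iii)] $\int\phi g\,dx\ge\kappa'/(\pi\Lambda)$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $[\,\cdot\,]$ for the mean of a periodic function. Let $\Delta$ be the $2\pi$-periodic function equal to $\pi/2-|r|$ on $[-\pi,\pi]$, so that $[\Delta]=0$ and $[\Delta^2]=\pi^2/12$. We fix
\begin{itemize}
\item a real trigonometric polynomial $h$ with $[h]=0$ and $[h^2]=1$;
\item a function $\theta\in C_c^\infty(\R^d)$ with $0\le\theta\le\beta$;
\item a function $A$, equal to a real polynomial times $e^{-|t|^2}$, with $\|A\|=1$.
\end{itemize}
By density in $L^2$ and by \eqref{kappa2}, they can be chosen so that
\begin{equation}\label{choice}
[\Delta h]\int w\theta A\,dt>\kappa'/\pi .
\end{equation}
Define $g$ and $\phi_0$ on $Q$ by
\[
Ug(t)=A(t)\,h\big(\Lambda(t_1-t_2)\big),\qquad\phi_0(X(t))=\Lambda^{-1}\theta(t)\,\Delta\big(\Lambda(t_1-t_2)\big),
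\]
and extend them by zero.

(i) Averaging the fast oscillation gives $\|g\|^2\to\|A\|^2[h^2]=1$. Since $\partial_{x_j}=b(t_j)^{-1}\partial_{t_j}$, we have
\[
|(\partial^\alpha g)(X(t))|\le C_\alpha\Lambda^{|\alpha|}e^{C_\alpha|t|-|t|^2}.
\]
This gives the required bounds. It also shows that all derivatives of $g$ tend to zero at $\partial Q$, so $g\in C^\infty(\R^d)$.

(ii) The function $Ug$ is a fixed finite linear combination of the functions $A(t)e^{in\Lambda(t_1-t_2)}$ with $n\ne0$. It suffices to treat one of them. We take $n\ge1$; for $n\le-1$ the first two coordinates exchange roles. By \eqref{diag} and $m(\lambda)\le e^{2\pi\lambda_2}$, the squared norm of its projection is at most
\[
\int e^{2\pi\lambda_2}\,|\hat A(\lambda_1-n\Lambda,\lambda_2+n\Lambda,\lambda_3,\dots,\lambda_d)|^2d\lambda=Ce^{-2\pi n\Lambda}.
\]
Its contribution to $\partial^\alpha\hat g(k)$ is
\[
\int(-iX(t))^\alpha e^{-ik\cdot X(t)}\,w(t)A(t)\,e^{in\Lambda(t_1-t_2)}\,dt .
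\]
The functions $X(\tau)$ and $1/\cosh(\tau/2)$ are holomorphic and bounded on the strip $|\operatorname{Im}\tau|\le\pi/2$, and $A$ keeps its Gaussian decay there. Moving $t_1$ to $t_1+i\pi/2$ and $t_2$ to $t_2-i\pi/2$, we bound the integral by $C_\alpha e^{-\pi n\Lambda}$ for $|k|\le1$.

(iii) As a function of $x=X(t)$, the difference $t_1-t_2$ has a gradient of length $1/\beta(t)$. Since $\theta\le\beta$ and $\theta$ has compact support, $\phi_0$ is $(1+C/\Lambda)$-Lipschitz. Moreover,
\[
\Lambda\int\phi_0g\,dx=\int w\theta A\cdot(\Delta h)\big(\Lambda(t_1-t_2)\big)\,dt\ \longrightarrow\ [\Delta h]\int w\theta A\,dt .
\]
By \eqref{choice}, the function $\phi=\phi_0/(1+C/\Lambda)$ satisfies (iii) for large $\Lambda$.
\end{proof}

\section{Optimal constants for the Periodic Fourier-based metrics}\label{sec:grid}

Let $N\ge2$, $T=2\pi N$ and $s>0$, and let $\PG$ be the set of probability measures on $G_N$. We write $a_N\asymp b_N$ if $cb_N\le a_N\le Cb_N$ for all large $N$. A quantity is $O(N^{-\infty})$ if it is $O(N^{-M})$ for every $M$.

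\begin{definition}[Optimal constants]
For $q\in\{1,2\}$, $K_q(N,s)$ is the least $K\ge0$ such that $W_q(\mu,\nu)^q\le Kf_{s,2}(\mu,\nu)$ for all $\mu,\nu\in\PG$ with $f_{s,2}(\mu,\nu)<\infty$.
\end{definition}

The metrics $f^{(\alpha)}_{s,2}$ of \cite{ACGTV} coincide with $f_{s+\alpha/2,2}$, so they need no separate treatment. For a real measure $\sigma$ on $G_N$, define $E(\sigma)\in[0,\infty]$ by
\[
E(\sigma)^2=\frac1{(2\pi)^d}\int_{[0,T]^d}|\hat\sigma(k)|^2\Big(\frac T{|k|}\Big)^{2s}dk .
\]
Then
\begin{equation}\label{Ef}
E(\mu-\nu)=N^{d/2}\,T^s f_{s,2}(\mu,\nu).
\end{equation}
The Cauchy--Schwarz inequality and Parseval's identity give
\begin{equation}\label{pars}
\|\sigma\|_{\ell^1}^2\le N^d\|\sigma\|_{\ell^2}^2=\frac1{(2\pi)^d}\int_{[0,T]^d}|\hat\sigma|^2dk\le d^sE(\sigma)^2 .
\end{equation}

We first pass from the grid to the cube, by smoothing.

\begin{proposition}\label{prop:smooth}
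Let $q\in\{1,2\}$, $\rho=(\log N)^{-2}$ and $\Lambda=\frac s\pi\log N-\sqrt{\log N}$. Let $\phi$ range in a bounded subset of $W^{q,\infty}((-1,2)^d)$, and put $\tilde\phi(x)=\phi((1+2\rho)x-\rho\mathbf 1)$ for $x\in Q$, where $\mathbf 1=(1,\dots,1)$. As $N\to\infty$,
\[
\Big|\int\phi\,d\sigma\Big|\le\big((d-1)^{s/2}+o(1)\big)\,\|P_{\Omega_\Lambda}U\tilde\phi\|+O(\rho^q),
\]
uniformly in $\phi$ and in the real measures $\sigma$ on $G_N$ with $E(\sigma)\le1$.
\end{proposition}

\begin{proof}
Let $\eta$ be a smooth even probability density supported in the unit ball. Put $\eta_\rho=\rho^{-d}\eta(\cdot/\rho)$ and $g_0=\sigma*\eta_\rho$. On $G_N$ we have $|\phi-\phi*\eta_\rho|\le C\rho^q$, so \eqref{pars} gives
\begin{equation}\label{moll}
\int\phi\,d\sigma=\int\phi g_0\,dx+O(\rho^q).
\end{equation}

We estimate $\hat g_0(k)=\hat\sigma(k)\hat\eta(\rho k)$ in three regions. By \eqref{pars}, the integral of $|\hat\sigma|^2$ over each period cell is bounded. Summing over the cells and using the rapid decay of $\hat\eta$, we get
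\[
\int_{|k|\ge\sqrt N}|\hat g_0|^2dk=O(N^{-\infty}).
\]
The set $\Gamma\cap\{|k|\le\sqrt N\}$ lies in $[0,T]^d$. There we use $|\hat\eta(\rho k)|\le C(\rho|k|)^{-s}$ and $E(\sigma)\le1$. Since $g_0$ is real, it follows that
\[
\|P_{-\Gamma}\,g_0\|=\|P_\Gamma g_0\|\le C(\rho N)^{-s}.
\]
Finally, let $|k|\le\sqrt N$ with $k\notin\Gamma\cup(-\Gamma)$, and add $T$ to each negative coordinate of $k$. This map is injective, preserves Lebesgue measure and leaves $\hat\sigma$ unchanged. Its values lie in $[0,T]^d$ and have modulus at most $\sqrt{d-1}\,T+\sqrt N$. As $|\hat\eta|\le1$, the three estimates together give
\[
\|g_0\|^2\le\big(\sqrt{d-1}+\sqrt N/T\big)^{2s}E(\sigma)^2+o(1)\le(d-1)^s+o(1).
\]

The function $g(x)=(1+2\rho)^dg_0((1+2\rho)x-\rho\mathbf 1)$ is supported in $\overline Q$, and $|\hat g(k)|=|\hat g_0(k/(1+2\rho))|$. Hence $\|g\|\le(d-1)^{s/2}+o(1)$ and $\|P_\Gamma g\|\le C(\rho N)^{-s}$. By \eqref{gap},
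\[
\|(I-P_{\Omega_\Lambda})Ug\|\le C(\log N)^{2s}e^{-\pi\sqrt{\log N}}=O(\rho^2).
\]
Therefore
\[
\Big|\int\phi g_0\,dx\Big|=|\langle U\tilde\phi,Ug\rangle|\le\|P_{\Omega_\Lambda}U\tilde\phi\|\,\|g\|+O(\rho^2),
\]
and \eqref{moll} concludes the proof.
\end{proof}

In the opposite direction we sample. For a continuous function $F$, let
\[
S_NF=N^{-d}\sum_{x\in G_N}F(x)\,\delta_x .
\]

\begin{lemma}\label{lem:sample}
Let $F=F_N\in C^\infty(\R^d)$ be supported in $\overline Q$, with $\|\partial^\alpha F\|_\infty\le C_\alpha N^{(|\alpha|+1)/3}$ for all $\alpha$. Then $\hat F(k)=O(N^{-\infty})$ for $|k|\ge\sqrt N$, and for each $\alpha$
\[
\partial^\alpha\widehat{S_NF}=\partial^\alpha\hat F+O(N^{-\infty})\qquad\text{uniformly on }[-T/2,T/2]^d.
\]
Moreover, $|\int\phi\,dS_NF-\int\phi F\,dx|\le CN^{-1/3}\|\phi\|_{W^{1,\infty}(Q)}$.
\end{lemma}

\begin{proof}
Integration by parts gives $|\partial^\alpha\hat F(k)|\le C_{\alpha,M}N^{1/3}(N^{1/3}/|k|)^M$ for every $M$. The first two claims follow from this and from the Poisson summation formula $\widehat{S_NF}(k)=\sum_{n\in\Z^d}\hat F(k+Tn)$. The last one is the error bound for a Riemann sum of $\phi F$, whose Lipschitz constant is at most $CN^{2/3}\|\phi\|_{W^{1,\infty}}$.
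\end{proof}

\begin{proposition}\label{prop:pairs}
Let $0<\kappa'<\kappa$. For all large $N$ there are $\mu,\nu\in\PG$ with the same center of mass, and a number $0<M\le C$, such that
\[
M\,E(\mu-\nu)\le1+o(1),\qquad M\,W_1(\mu,\nu)\ge\frac{\kappa'-o(1)}{s\log N}.
\]
\end{proposition}

\begin{proof}
Take $g$ and $\phi$ from Proposition \ref{prop:stripes}, with $\Lambda=\frac s\pi\log N+\sqrt{\log N}$. Put $\varepsilon=e^{-\pi\Lambda}$, so that $N^{-s-1}\le\varepsilon=o(N^{-s})$ for large $N$.

We first cancel the low moments. Let $n=\lceil s\rceil\ge1$, and fix $\zeta\in C_c^\infty(Q)$, nonnegative and not identically zero. By property (ii) and Lemma \ref{lem:sample}, the moments of $S_Ng$ of order at most $n$ are $O(\varepsilon)$. The matrix $(\int x^{\alpha+\alpha'}dS_N\zeta)_{|\alpha|,|\alpha'|\le n}$ converges to a positive definite matrix. Hence there is a real polynomial $p$ of degree at most $n$, with coefficients $O(\varepsilon)$, such that all moments of order at most $n$ of
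\[
\sigma=S_NF,\qquad F=g-p\zeta,
\]
vanish. The function $F$ still has properties (i) and (ii). In particular $\|\sigma\|_{\ell^1}\le\|F\|_\infty\le C$. By (iii) and Lemma \ref{lem:sample},
\[
\int\phi\,d\sigma\ge\frac{\kappa'}{\pi\Lambda}-O(\varepsilon+N^{-1/3})=\frac{\kappa'-o(1)}{s\log N}.
\]

To estimate $E(\sigma)^2$ we split $[0,T]^d$ into three parts, and in each of them we use periodicity and Lemma \ref{lem:sample}.
\begin{itemize}
\item At distance more than $\sqrt N$ from all the vertices, $\hat\sigma=O(N^{-\infty})$. The contribution is $o(1)$.
\item For $|k|\le1$, Taylor's formula and (ii) give $|\hat\sigma(k)|\le C\varepsilon|k|^n\le C\varepsilon|k|^s$. For $1\le|k|\le\sqrt N$ we use $\|P_\Gamma F\|\le C\varepsilon$. So the neighbourhood of the origin contributes $O(T^{2s}\varepsilon^2)=o(1)$.
\item Within distance $\sqrt N$ of the other vertices, $(T/|k|)^{2s}\le1+o(1)$. These regions are translates, by periods, of essentially disjoint subsets of the ball $\{|k|\le\sqrt N\}$. Together they contribute at most $(1+o(1))\|F\|^2+o(1)=1+o(1)$.
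\end{itemize}
Thus $E(\sigma)\le1+o(1)$. It remains to set $M=\frac12\|\sigma\|_{\ell^1}$, $\mu=\sigma^+/M$ and $\nu=\sigma^-/M$.
\end{proof}

\subsection{\emph{Sharp equivalence with the Wasserstein metric $W_1$}}

We start with the bound of $f_{1,2}$ by $W_1$. It involves the increasing function
\[
\Cin(x)=\int_0^x\frac{1-\cos r}r\,dr=\gamma_0+\log x+\int_x^\infty\frac{\cos r}r\,dr,
\]
where $\gamma_0=0.577\ldots$ is Euler's constant. The last integral is at most $2/x$ in modulus, so $\Cin(x)\le1+\log x$ for $x\ge2\pi$. Two integrations by parts show that $\cos r/r$ has a positive integral over $[2\pi j,2\pi(j+1)]$ for every integer $j\ge1$. Consequently
\begin{equation}\label{cin}
c_1:=\Cin(2\pi)>2.4,\qquad\Cin(2\pi n)\le c_1+\log n\quad(n=1,2,\dots).
\end{equation}

\begin{theorem}\label{th:a}
Let $d=2$ and $N\ge2$. For all $\mu,\nu\in\PG$ we have $f_{1,2}(\mu,\nu)\le a\,W_1(\mu,\nu)$, where
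\begin{equation}\label{defa}
a=\frac1{2\pi}\bigg(\frac\pi2\Cin(2\pi)+2\int_0^1\frac{\Cin(2\pi\tau)}{1+\tau^2}\,d\tau\bigg)^{1/2}.
\end{equation}
Equality holds for two Dirac masses at distance $1/N$.
\end{theorem}

\begin{proof}
For an optimal plan $\gamma$ we have $\mu-\nu=\int(\delta_x-\delta_y)\,d\gamma$. Since $f_{1,2}$ is a norm of $\mu-\nu$, it suffices to consider $\mu=\delta_x$ and $\nu=\delta_y$. Write $x-y=z/N$ with $z\in\Z^2\setminus\{0\}$. Rescaling and passing to polar coordinates, we find
\[
\frac{f_{1,2}(\delta_x,\delta_y)^2}{|x-y|^2}=\frac{I(z)}{4\pi^2|z|^2},
\]
where
\begin{align*}
I(z)&=\int_{[0,2\pi]^2}\frac{2-2\cos(k\cdot z)}{|k|^2}\,dk\\
&=2\int_0^1\frac{\Cin(2\pi|z_1+\tau z_2|)+\Cin(2\pi|\tau z_1+z_2|)}{1+\tau^2}\,d\tau .
\end{align*}
If $|z|=1$, then $I(z)=4\pi^2a^2$, and
\[
4\pi^2a^2\ge\frac\pi2c_1+\int_0^1\Cin(2\pi\tau)\,d\tau=\frac\pi2c_1+c_1-1>\frac\pi2(c_1+\log2).
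\]
If $n=|z|^2\ge2$, then $|z_1|+|z_2|\le n$, and \eqref{cin} gives
\[
\frac{I(z)}{|z|^2}\le\pi\,\frac{c_1+\log n}n\le\frac\pi2(c_1+\log2).\qedhere
\]
\end{proof}

We come to the reverse inequality, which is our main result. For $d=2$ and $s=1$ it shows that the optimal constant equals the constant $NT=2\pi N^2$ of \eqref{old} multiplied by $(\kappa+o(1))/\log N$.

\begin{theorem}\label{th:main}
Let $s>0$. If $d=2$, then, as $N\to\infty$,
\[
K_1(N,s)=\big(\kappa+o(1)\big)\frac{N\,T^s}{s\log N}.
\]
For every $d\ge2$ we have $K_1(N,s)\asymp N^{s+d/2}/\log N$.
\end{theorem}

\begin{proof}
By \eqref{Ef}, $K_1(N,s)/(N^{d/2}T^s)$ is the supremum of $W_1(\mu,\nu)/E(\mu-\nu)$. Proposition \ref{prop:pairs} holds for every $\kappa'<\kappa$. So this supremum is at least $(\kappa-o(1))/(s\log N)$, in every dimension $d\ge2$.

For the upper bound, let $\mu\ne\nu$ with $E(\mu-\nu)<\infty$, and put $\sigma=(\mu-\nu)/E(\mu-\nu)$. Let $\phi$ be a $1$-Lipschitz function on $\R^d$. Since $\sigma$ has zero mass, we may assume that $\phi$ vanishes at the center of $Q$. Propositions \ref{prop:smooth} and \ref{prop:high}(a), with $q=1$, give $\int\phi\,d\sigma\le C/\log N$.

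If $d=2$, the function $\tilde\phi/(1+2\rho)$ is $1$-Lipschitz and bounded by $1$ on $Q$. We may then use Proposition \ref{prop:high}(b) instead, and obtain
\[
\int\phi\,d\sigma\le(1+o(1))\,\frac{\kappa+o(1)}{\pi\Lambda}+O(\rho)=\frac{\kappa+o(1)}{s\log N}.
\]
Both bounds are uniform in $\mu$, $\nu$ and $\phi$. Taking the supremum over $\phi$ concludes the proof.
\end{proof}

\subsection{\emph{Sharp equivalence with the Wasserstein metric $W_2$}}

In the plane, $f_{2,2}(\mu,\nu)$ is finite exactly when $\mu$ and $\nu$ have the same center of mass. For such pairs the constant $2\sqrt2$ in \eqref{old} can be replaced by one that tends to zero.

\begin{theorem}\label{th:f22}
Let $d=2$ and $N\ge2$. If $\mu,\nu\in\PG$ have the same center of mass, then
\[
f_{2,2}(\mu,\nu)\le L_N\,W_1(\mu,\nu)\le L_N\,W_2(\mu,\nu),\qquad L_N=\frac1T\sqrt{\frac{\pi+2}8\,\Cin(2T)}.
\]
There are such pairs with $\mu\ne\nu$ and $f_{2,2}(\mu,\nu)\ge(1-o(1))\,L_N\,W_2(\mu,\nu)$ as $N\to\infty$.
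\end{theorem}

\begin{proof}
Let $\gamma$ be an optimal plan for $W_1$, and let $e=(\cos\theta,\sin\theta)$ with $0\le\theta\le\pi/2$. Define a real measure on $\R$ by
\[
m_\theta=\int e\cdot(x-y)\int_0^1\delta_{e\cdot(y+\tau(x-y))}\,d\tau\,d\gamma(x,y).
\]
Then $\hat\mu(re)-\hat\nu(re)=-ir\,\hat m_\theta(r)$. The measure $m_\theta$ is supported in an interval of length $\sqrt2$, and its total variation $V_\theta$ is at most $\int|e\cdot(x-y)|\,d\gamma$. Its total mass is zero, because the centers agree.

Hence $m_\theta$ is an average of measures $\frac12V_\theta(\delta_\xi-\delta_{\xi'})$ with $|\xi-\xi'|\le\sqrt2$. By Jensen's inequality, $|\hat m_\theta(r)|^2$ is at most the corresponding average of $\frac12V_\theta^2\,(1-\cos r(\xi-\xi'))$. In polar coordinates this gives
\[
T^2f_{2,2}(\mu,\nu)^2\le\int_0^{\pi/2}\!\!\int_0^{\sqrt2T}|\hat m_\theta(r)|^2\,\frac{dr}r\,d\theta\le\frac{\Cin(2T)}2\int_0^{\pi/2}V_\theta^2\,d\theta .
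\]
For $z\in\R^2$ we have
\begin{equation}\label{ang}
\int_0^{\pi/2}(e\cdot z)^2d\theta=\frac\pi4|z|^2+z_1z_2\le\frac{\pi+2}4|z|^2,
\end{equation}
with equality if $z_1=z_2$. Minkowski's integral inequality now yields $\int_0^{\pi/2}V_\theta^2\,d\theta\le\frac{\pi+2}4W_1(\mu,\nu)^2$. Since $W_1\le W_2$, the first claim follows.

For the second claim let $N\ge4$, $z=(1,1)/N$ and
\[
\mu=\tfrac12\big(\delta_0+\delta_{(N-1)z}\big),\qquad\nu=\tfrac12\big(\delta_z+\delta_{(N-2)z}\big).
\]
The centers agree, $W_2(\mu,\nu)\le|z|$, and
\[
|\hat\mu(k)-\hat\nu(k)|^2=\big(1-\cos(k\cdot z)\big)\big(1-\cos((N-2)\,k\cdot z)\big).
\]
For $|k|\le N/\log N$ the first factor is $(\frac12+o(1))(k\cdot z)^2$. Also $(N-2)\,e\cdot z\ge\frac12$. Keeping only these frequencies and using the equality case of \eqref{ang}, we get
\[
T^2f_{2,2}(\mu,\nu)^2\ge(1-o(1))\,\frac{\pi+2}8\,|z|^2\,\Cin\Big(\frac N{2\log N}\Big).
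\]
Both $\Cin(N/(2\log N))$ and $\Cin(2T)$ are asymptotic to $\log N$.
\end{proof}

For the reverse inequality we bound $W_2^2$ by means of a single test function with Lipschitz gradient. This is Rio's inequality, in the multidimensional form proved by Bo{\l}botowski and Bouchitt\'e \cite{BB}. We include a short proof of the case we need.

\begin{lemma}\label{lem:rio}
For all $\mu,\nu\in\PG$ there is a function $\phi$ with $\|\phi\|_{W^{2,\infty}((-1,2)^d)}\le C$ and $W_2(\mu,\nu)^2\le4\int\phi\,d(\mu-\nu)$.
\end{lemma}

\begin{proof}
Let $\gamma$ be an optimal plan. Let $u$ be a lower semicontinuous convex function with $y\in\partial u(x)$ on the support of $\gamma$. Its Moreau envelope $u_1(z)=\min_x\{u(x)+\frac12|z-x|^2\}$ is convex, has a $1$-Lipschitz gradient, and satisfies $\nabla u_1(x+y)=y$ whenever $y\in\partial u(x)$.

Put $\phi(z)=\frac12|z|^2-\frac12u_1(2z)$. Then $-I\le D^2\phi\le I$ almost everywhere. For $(x,y)$ in the support of $\gamma$, let $z=\frac12(x+y)$ and $h=\frac12(x-y)$. We have $\nabla\phi(z)=h$, so Taylor's formula gives
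\[
\phi(x)-\phi(y)=\phi(z+h)-\phi(z-h)\ge2|h|^2-|h|^2=\tfrac14|x-y|^2 .
\]
Integrating with respect to $\gamma$ gives the inequality. Finally, $|\nabla\phi|\le\sqrt d/2$ at some point of $\overline Q$. So the norm of $\phi$ is bounded once a constant has been subtracted.
\end{proof}

\begin{theorem}\label{th:W2}
For every $d\ge2$ and $s>0$,
\[
K_2(N,s)\asymp\frac{N^{s+d/2}}{(\log N)^2}.
\]
This order is attained by pairs with the same center of mass.
\end{theorem}

\begin{proof}
We apply Propositions \ref{prop:smooth} and \ref{prop:high}(a), with $q=2$, to the function of Lemma \ref{lem:rio}. This gives $W_2(\mu,\nu)^2\le C(\log N)^{-2}E(\mu-\nu)$. Conversely, the pairs of Proposition \ref{prop:pairs} satisfy
\[
\frac{W_2(\mu,\nu)^2}{E(\mu-\nu)}\ge\frac{W_1(\mu,\nu)^2}{E(\mu-\nu)}\ge\frac c{M(\log N)^2},
\]
and $M\le C$. The result follows from \eqref{Ef}.
\end{proof}

\subsection{\emph{Other Fourier-based distances}}

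In this subsection $d=2$. We consider the supremum metric of \cite{ACGTV},
\[
d_1(\mu,\nu)=\sup_{k\in[0,T]^2\setminus\{0\}}\frac{|\hat\mu(k)-\hat\nu(k)|}{|k|},
\]
for which that paper proves $d_1\le W_1\le2\pi N^2d_1$. We need a grid version of the usual smoothing inequality; compare \cite{BL}.

\begin{lemma}\label{lem:Hm1}
For $\mu,\nu\in\PG$ and $\sigma=\mu-\nu$,
\[
W_1(\mu,\nu)\le C\bigg(\int_{[-T/2,T/2]^2}\frac{|\hat\sigma(k)|^2}{1+|k|^2}\,dk\bigg)^{1/2}.
\]
\end{lemma}

\begin{proof}
After subtracting a constant and multiplying by a cutoff, we may assume that the test function $\phi$ has Lipschitz constant and $H^1(\R^2)$ norm at most $C$. Let $\eta$ be a Schwartz function of integral one, with $\hat\eta$ supported in the unit ball. Put $\phi_N=\phi*(N^2\eta(N\cdot))$.

By Fourier inversion and the Cauchy--Schwarz inequality, $|\int\phi_N\,d\sigma|$ obeys the stated bound. The remainder satisfies
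\[
\Big|\int(\phi-\phi_N)\,d\sigma\Big|\le\frac CN\|\sigma\|_{\ell^1}\le C\|\sigma\|_{\ell^2}=\frac CT\Big(\int_{[-T/2,T/2]^2}|\hat\sigma|^2dk\Big)^{1/2},
\]
and $1+|k|^2\le T^2$ on this square.
\end{proof}

The lower bound in the next theorem combines two classical ideas. Quadratic phases have flat Fourier transforms, and lacunary scales add up in the square mean, as in the Ajtai--Koml\'os--Tusn\'ady theorem \cite{AKT}.

\begin{theorem}\label{th:d1}
The least $K$ such that $W_1\le Kd_1$ on $\PG$ satisfies $K\asymp N\sqrt{\log N}$.
\end{theorem}

\begin{proof}
By periodicity, $|\hat\mu-\hat\nu|\le\sqrt2\,T\,d_1(\mu,\nu)$ on all of $\R^2$. So Lemma \ref{lem:Hm1} gives the upper bound.

For the lower bound, fix $\zeta\in C_c^\infty(0,1)$, nonnegative and not identically zero. Let $\vartheta(\xi)=\xi+\xi^2/2$ and $\Theta(x)=\vartheta(x_1)-\vartheta(x_2)$. Let $\mathcal R$ be the set of powers of $8$ in $[N^{1/4},N^{1/3}]$; it has $n\asymp\log N$ elements. Put
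\[
Z(\tau)=\sum_{R\in\mathcal R}\sin R\tau,\qquad F(x)=\zeta(x_1)\zeta(x_2)\,Z'(\Theta(x)).
\]
Lemma \ref{lem:sample} applies to $F$. The measure $\sigma=S_NF-\widehat{S_NF}(0)\,\delta_0$ has zero mass. By homogeneity, it suffices to prove that
\begin{equation}\label{goal}
|\hat\sigma(k)|\le C\,\frac{|k|}N\ \text{ on }[0,T]^2,\qquad\int\phi\,d\sigma\ge c\sqrt n,
\end{equation}
for some function $\phi$ with Lipschitz constant at most $C$ on $\overline Q$.

Consider $\int\zeta(\xi)e^{iR\vartheta(\xi)-i\omega\xi}d\xi$. Since $\vartheta''=1$, van der Corput's lemma \cite[Ch.~VIII, \S1]{Ste} bounds it by $CR^{-1/2}$, uniformly in $\omega$. If $\omega\notin[R/2,3R]$, the derivative of the phase is at least $c(R+|\omega|)$ in modulus. Integration by parts then gives the bound $C_M(R+|\omega|)^{-M}$ for every $M$.

It follows that the Fourier transform of $R\,\zeta(x_1)\zeta(x_2)e^{\pm iR\Theta(x)}$ is bounded by $C$, and is $O(N^{-\infty})$ outside the box $\pm([R/2,3R]\times[-3R,-R/2])$. The same holds for its gradient, since one factor $\zeta(\xi)$ may be replaced by $\xi\zeta(\xi)$. These boxes are pairwise disjoint and do not meet $\Gamma$. By Lemma \ref{lem:sample} and periodicity, $|\hat\sigma|\le C$ everywhere and $\nabla\hat\sigma=O(N^{-\infty})$ on $[0,T/2]^2$. As $\hat\sigma(0)=0$, the first part of \eqref{goal} follows.

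Let $\phi=h\circ\Theta$, where $h(0)=0$ and $h'=-\sgn Z$. Note that $\phi(0)=0$. The image of $\zeta(x_1)\zeta(x_2)\,dx$ under $\Theta$ has a density $A\in C_c^\infty(\R)$, which is nonnegative and does not depend on $N$. By Lemma \ref{lem:sample} and an integration by parts,
\[
\int\phi\,d\sigma=\int hAZ'\,d\tau+o(1)=\int A|Z|\,d\tau-\int hA'Z\,d\tau+o(1).
\]
The functions $hA'$ are uniformly Lipschitz and supported in a fixed interval. So the last integral is $O(\sum_{R\in\mathcal R}1/R)=o(1)$.

A sum $\pm R_1\pm R_2\pm R_3\pm R_4$ of elements of $\mathcal R$ vanishes only if its terms cancel in pairs. Hence the means of $Z$ satisfy $[Z^2]=n/2$ and $[Z^4]\le3n^2/4$. H\"older's inequality gives $[\,|Z|\,]\ge[Z^2]^{3/2}[Z^4]^{-1/2}\ge\sqrt{n/6}$. The period of $Z$ tends to zero, and $A$ is bounded below by a positive constant on some interval. Therefore $\int A|Z|\,d\tau\ge c\sqrt n$, which completes the proof of \eqref{goal}.
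\end{proof}

\begin{remark}\label{rem:centered}
Let $f^*_{1,2}$ and $d_1^*$ be defined like $f_{1,2}$ and $d_1$, with the centered square $[-T/2,T/2]^2$ in place of $[0,T]^2$. By periodicity, $d_1^*$ is also the supremum over all of $\R^2\setminus\{0\}$. The inequality $|\hat\mu(k)-\hat\nu(k)|\le|k|\,W_1(\mu,\nu)$ and Lemma \ref{lem:Hm1} give
\[
f^*_{1,2}\le d_1^*\le W_1\le CNf^*_{1,2}.
\]
Theorems \ref{th:main} and \ref{th:d1} thus show that the choice of the period cell changes the order of the constants. In particular, the suprema over $[0,T]^2$ and over $\R^2$, which are identified in \cite{ACGTV}, are different metrics.
\end{remark}

\section{Numerical values}\label{sec:num}

Table \ref{tab} compares the constants of \cite{ACGTV} with the optimal ones. The decimal values come from quadrature in \eqref{kappa} and \eqref{defa}, and they play no role in the proofs.

\begin{table}[ht]
\caption{Constants of equivalence on the $N\times N$ grid. The third row concerns measures with the same center of mass.}\label{tab}
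\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Inequality & Constant in \cite{ACGTV} & Optimal constant & Theorem\\
\midrule
$f_{1,2}\le CW_1$ & $1$ & $a\approx0.384$ & \ref{th:a}\\
$W_1\le Cf_{1,2}$ & $2\pi N^2$ & $\sim2\pi\kappa\,N^2/\log N$ & \ref{th:main}\\
$f_{2,2}\le CW_2$ & $2\sqrt2$ & $\sim\sqrt{\frac{\pi+2}{32\pi^2}}\,\sqrt{\log N}/N$ & \ref{th:f22}\\
$W_2^2\le Cf_{2,2}$ & $8\pi^2N^3$ & $\asymp N^3/(\log N)^2$ & \ref{th:W2}\\
$W_1\le Cd_1$ & $2\pi N^2$ & $\asymp N\sqrt{\log N}$ & \ref{th:d1}\\
\bottomrule
\end{tabular}
\end{table}

The coefficients in the second and third rows are about $2.0$ and $0.128$. The inequalities of Theorems \ref{th:a} and \ref{th:f22} hold at every resolution. For $512\times512$ images, for instance, the constant $2\sqrt2$ is replaced by $L_{512}\approx7.6\cdot10^{-4}$. The other three rows are asymptotic statements, and we claim no numerical accuracy for them at a given resolution.

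\section{Conclusions}\label{sec:end}

We have found the order of each constant in the equivalence \eqref{old}, and for three of the four we have found the exact value or the leading coefficient. The powers $N^2$ and $N^3$ obtained in \cite{ACGTV} cannot be lowered, and the possible gain is exactly one and two logarithms. The pairs that show this differ by a smooth pattern of curved stripes of width about $1/\log N$. Their frequencies lie in the two quadrants that the window $[0,T]^2$ undervalues. By Remark \ref{rem:centered}, a centered window avoids this loss.

The leading coefficients in Theorems \ref{th:W2} and \ref{th:d1}, and in Theorem \ref{th:main} for $d\ge3$, are not determined here.

\end{document}
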